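# Necessary optimality conditions for bilevel set optimization problems: a correction and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Dempe and Gadhi stated a multiplier rule, in terms of convexificators, for bilevel problems with set-valued constraints. We show that it is false as printed and give a short proof of a corrected version. The correction reverses the sign of the multipliers, takes convex hulls and replaces the term containing the lower-level value function. We assume convex-valued constraints, an upper semicontinuous value function, and bounded upper semicontinuous convexificators. For support functions, the semicontinuity is required jointly in the point and the multiplier. Counterexamples show that the three corrections and this joint requirement are each needed. The proof rests on one inequality for nearest points and uses neither Ekeland's principle nor convexificator calculus. It also shows that the corrected regularity condition never holds. Karush-Kuhn-Tucker conditions are obtained instead under partial calmness and a constraint qualification, when the value function also has a bounded upper semicontinuous convexificator.

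**Keywords** Bilevel optimization · Convexificator · Multiplier rule · Set-valued constraint · Support function

**Mathematics Subject Classification** 49J52 · 90C26 · 90C46

## 1 Introduction

Write $u=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Let $f,g$ be continuous real functions of $u$, and let $F,G$ be set-valued mappings with nonempty convex values in $\mathbb R^p$ and $\mathbb R^q$. We study the optimistic bilevel problem

$$(P):\qquad \min_{x,y} f(x,y)\quad\text{subject to}\quad F(x,y)\cap(-\mathbb R^p_+)\ne\emptyset,\quad y\in S(x),$$

where $S(x)$ is the set of points attaining the infimum

$$V(x)=\inf_y\{g(x,y): G(x,y)\cap(-\mathbb R^q_+)\neq\emptyset\}.$$

Dempe and Gadhi [4] treat $(P)$ through the support functions $C_F(\mu,u)=\sup_{z\in F(u)}\langle\mu,z\rangle$ and $C_G$. Their Theorem 6 concerns a local solution $\bar u=(\bar x,\bar y)$ that is not an unconstrained minimizer of $f$. It assumes that:

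- $F$ and $G$ are continuous, $V$ is upper semicontinuous, and a level set of $f$ under the two inclusion constraints is nonempty and bounded;
- $f$, $g$ and the support functions have convexificators $\partial^*$ that are bounded and upper semicontinuous at $\bar u$;
- the convexificators of the support functions have closed graph in the multiplier and the point (the *cl-property*).

It asserts that for all $\bar z_1\in F(\bar u)\cap(-\mathbb R^p_+)$ and $\bar z_2\in G(\bar u)\cap(-\mathbb R^q_+)$ there are $\lambda_1,\lambda_2\ge0$ with sum $1$ and a unit vector $t^*=(\mu^*,\nu^*,\gamma^*)\ge0$ such that

$$\partial^*V(\bar x)\subset\operatorname{co}\bigcup_{y\in S(\bar x)}\partial^*g(\cdot,y)(\bar x),\tag{1}$$

$$C_F(\mu^*,\bar u)=\langle\mu^*,\bar z_1\rangle,\qquad C_G(\nu^*,\bar u)=\langle\nu^*,\bar z_2\rangle,\tag{2}$$

$$\begin{aligned}0\in\lambda_1\operatorname{co}\partial^*f(\bar u)&-\lambda_2\big[\partial^*C_F(\mu^*,\cdot)(\bar u)+\partial^*C_G(\nu^*,\cdot)(\bar u)\big]\\&-\lambda_2\gamma^*\big[\partial^*g(\bar u)-\partial^*V(\bar x)\times\{0\}\big].\end{aligned}\tag{3}$$

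It adds that $\lambda_1>0$ under a regularity condition.

**This statement is false, so we cannot prove it as printed.** It fails for a quadratic $f$, a linear $g$, interval-valued constraints and $V\equiv0$ (Example 1). We prove it, as Theorem 3, after four changes.

1. The vector $t^*$ is nonpositive rather than nonnegative (Example 1).
2. The term $\gamma^*\partial^*V(\bar x)$ is replaced by one defined through the normal cone to the hypograph of $V$. In general neither (1) nor any other choice of a set $\partial^*V(\bar x)$ works (Examples 1 and 2). We recover the convexificator form when $V$ has a bounded upper semicontinuous convexificator. We recover (1), for the natural convexificators, when $G$ does not depend on $x$.
3. Convexificators in (3) are replaced by their convex hulls (Example 3).
4. The cl-property is supplemented by local boundedness, which makes it joint upper semicontinuity. Remark 4 of [4] already describes the property as upper semicontinuity, but a closed graph alone is not enough (Example 4).

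The fourth change is the only strengthening of the hypotheses. The level set assumption and the exclusion of unconstrained minimizers are not needed.

We know of no earlier correction or other proof of the theorem. The argument in [4] combines Ekeland's principle with convexificator rules for sums, finite maxima, suprema and distance functions. Ours uses the nearest point of a convex set, a minimum over a compact set, and separation.

Several ingredients are borrowed. Treating inclusion constraints through distance and support functions goes back to Dien [5,6], whom [4] follows. Minimizing a penalty on a ball and normalizing the residual is McShane's method [9], developed further in [1]. Related Fritz John conditions with convexificators, for single-valued constraints, are in [8]. Comparing a maximum at two points by means of one maximizer is the usual argument for Danskin's theorem [3]. Partial calmness, and the observation that the value function constraint forces abnormal multipliers, are due to Ye and Zhu [11]; see also [10].

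Section 2 proves a multiplier rule for a single inclusion. Section 3 deduces the corrected theorem and gives the counterexamples. Section 4 treats two special cases.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\sigma(D,v)=\sup_{\zeta\in D}\langle\zeta,v\rangle$. For a set-valued mapping $H$ we put

$$H_m(w)=\inf_{z\in H(w)}\langle m,z\rangle=-C_H(-m,w).$$

**Definition 1** [7] A closed set $\partial^*h(u)$ is a *convexificator* of $h$ at $u$ if, for every $v$,

$$\liminf_{t\downarrow0}\frac{h(u+tv)-h(u)}t\le\sigma(\partial^*h(u),v),\qquad \limsup_{t\downarrow0}\frac{h(u+tv)-h(u)}t\ge-\sigma(\partial^*h(u),-v).$$

Such a set is nonempty, and $-\partial^*h(u)$ is a convexificator of $-h$. Hence assumptions on $C_H(-m,\cdot)$ and on $H_m$ are interchangeable.

**Definition 2** Let $(h_m)_{m\in Y}$ be continuous real functions on a neighborhood $U$ of $\bar u$, with convexificators at every point of $U$. The family is *admissible* at $\bar u$ if, for each $m\in Y$ and $\varepsilon>0$, the set $\partial^*h_m(\bar u)$ is bounded and

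$$\partial^*h_{m'}(u)\subset\partial^*h_m(\bar u)+\varepsilon\mathbb B\quad\text{for all }(m',u)\in Y\times U\text{ near }(m,\bar u).$$

We then write $Dh_m=\operatorname{co}\partial^*h_m(\bar u)$, a compact convex set. A single function is regarded as a family with one member.

A mapping $G$ with nonempty convex values is *admissible* at $\bar u$ if the cone $Y_G=\{\nu\ge0:G_\nu(u)>-\infty\}$ is closed and independent of $u$ near $\bar u$, and the family $(G_\nu)_{\nu\in Y_G}$ is admissible.

For a single function, this is the assumption of [4]. For $G$ with finite support functions we have $Y_G=\mathbb R^q_+$, and the semicontinuity follows from the cl-property together with local boundedness.

The first lemma is the classical argument for Dini derivatives; compare the mean value theorem in [7].

**Lemma 1** *Let $(h_m)_{m\in Y}$ be admissible at $\bar u$. For each $m\in Y$ and $\varepsilon>0$,*

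$$h_{m'}(u')-h_{m'}(u)\le\sigma(Dh_m,u'-u)+\varepsilon|u'-u|\tag{4}$$

*for all $m'\in Y$ near $m$ and all $u,u'$ near $\bar u$.*

*Proof* Work in balls on which the inclusion of Definition 2 holds. Put $v=u'-u$, and let $c$ exceed the right side of (4). By continuity, there is a largest $s\in[0,1]$ with $h_{m'}(u+sv)-h_{m'}(u)\le cs$. The lower Dini derivative at $u+sv$ in direction $v$ is less than $c$, so $s<1$ would contradict maximality. Hence $s=1$. Now let $c$ decrease to the right side of (4). □

Estimates of the form (4) can be added, and the corresponding sets add. For a single function $h$, the estimate passes to $-h$ with the set $-Dh$. It also passes to the family $(\gamma h)_{\gamma\ge0}$ with the sets $\gamma Dh$, because $Dh$ is bounded.

For a closed set $\Omega\ni\bar w$, the Clarke tangent cone $T_\Omega(\bar w)$ consists of the vectors $d$ with the following property: whenever $w_k\to\bar w$ in $\Omega$ and $t_k\downarrow0$, there are $d_k\to d$ with $w_k+t_kd_k\in\Omega$. It is a closed convex cone [2, Sect. 2.4]. Its polar is the normal cone $N_\Omega(\bar w)$.

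**Proposition 2** *Let $\Omega$ be closed and $\bar w\in\Omega$. Let $H$ have nonempty convex values in $\mathbb R^s$ near $\bar w$, and let $Y=\{m\ge0:H_m(w)>-\infty\}$ be closed and independent of $w$ there. Suppose that*

*(i) the family $(H_m)_{m\in Y}$ satisfies (4) at $\bar w$, with nonempty compact convex sets $D(m)$ in place of $Dh_m$;*

*(ii) $H(\bar w)$ meets $-\mathbb R^s_+$, but $H(w)$ misses $-\operatorname{int}\mathbb R^s_+$ for all $w\in\Omega$ near $\bar w$.*

*Then some unit vector $m\in Y$ satisfies $H_m(\bar w)=0$ and $0\in D(m)+N_\Omega(\bar w)$.*

*Proof* The unit vectors of $Y$ form a compact set, and $H_m$ is positively homogeneous in $m$. So (i) gives a constant $\ell$ and a closed ball $B$ centered at $\bar w$ such that

$$|H_m(w')-H_m(w)|\le\ell\,|m|\,|w'-w|\qquad(m\in Y,\ w,w'\in B).\tag{5}$$

Shrink $B$ so that (ii) applies on $\Omega\cap B$.

**First Step: nearest points.** Put $e_k=(1/k,\dots,1/k)$. Let $a_k(w)$ be the point of least norm in the closed convex set

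$$K_k(w)=\operatorname{cl}\big(H(w)+e_k+\mathbb R^s_+\big).$$

By (ii), $a_k(w)\ne0$ for $w\in\Omega\cap B$.

Let $w,w'\in B$, $a=a_k(w)$ and $b=a_k(w')$. The minimum of $\langle b,\cdot\rangle$ over $K_k(w')$ is $|b|^2$. Hence $b\in Y$ and

$$H_b(w')+\langle b,e_k\rangle=|b|^2.\tag{6}$$

Since $a\in K_k(w)$, we also have $H_b(w)+\langle b,e_k\rangle\le\langle b,a\rangle$. Subtracting gives the key inequality

$$\langle b,b-a\rangle\le H_b(w')-H_b(w).\tag{7}$$

Add to (7) the same inequality with $w$ and $w'$ exchanged. By (5),

$$|b-a|^2\le\ell\,(2|a|+|b-a|)\,|w'-w|,$$

so $a_k$ is continuous on $B$.

**Second Step: the multiplier.** Let $w_k$ minimize $|a_k(w)|+|w-\bar w|^2$ over $\Omega\cap B$. By (ii), $e_k\in K_k(\bar w)$, so the minimum is at most $|e_k|$. Thus $w_k\to\bar w$ and $a_k(w_k)\to0$. Along a subsequence,

$$m_k=a_k(w_k)/|a_k(w_k)|\to m\in Y.$$

By (6), $H_{m_k}(w_k)\to0$, and then $H_{m_k}(\bar w)\to0$ by (5). Therefore $\langle m,z\rangle\ge0$ for every $z\in H(\bar w)$. As $H(\bar w)$ meets $-\mathbb R^s_+$, we get $H_m(\bar w)=0$.

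**Third Step: stationarity.** Fix $d\in T_\Omega(\bar w)$. By continuity, choose $t_k\downarrow0$ so small that $a_k/|a_k|$ stays within $1/k$ of $m_k$ at all points of $B$ within distance $t_k(|d|+1)$ of $w_k$. Choose $d_k\to d$ with $w_k'=w_k+t_kd_k\in\Omega$. Then $w_k'\in B$ for large $k$, and $m_k'=a_k(w_k')/|a_k(w_k')|\to m$.

Use in turn the minimality of $w_k$, inequality (7) divided by $|b|$ together with the Cauchy-Schwarz inequality, and (i):

$$\begin{aligned}|w_k-\bar w|^2-|w_k'-\bar w|^2&\le|a_k(w_k')|-|a_k(w_k)|\\&\le H_{m_k'}(w_k')-H_{m_k'}(w_k)\\&\le t_k\,\sigma(D(m),d)+o(t_k).\end{aligned}$$

The left side is $o(t_k)$. Hence $\sigma(D(m),d)\ge0$ for every $d\in T_\Omega(\bar w)$.

If $0$ were outside the closed convex set $D(m)+N_\Omega(\bar w)$, some linear form $\langle\cdot,d\rangle$ would be negative on that set. This $d$ would lie in the polar of $N_\Omega(\bar w)$, which is $T_\Omega(\bar w)$, and would satisfy $\sigma(D(m),d)<0$. This is a contradiction. □

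## 3 Optimality conditions

Let $E=\{(x,r):r\le V(x)\}$, which is closed when $V$ is upper semicontinuous. For $(\mu,\nu,\gamma)\in Y_F\times Y_G\times\mathbb R_+$ and $\xi\in\mathbb R^{n_1}$, consider the conditions

$$F_\mu(\bar u)=\langle\mu,\bar z_1\rangle=0,\qquad G_\nu(\bar u)=\langle\nu,\bar z_2\rangle=0,\tag{8}$$

$$0\in\lambda_1Df+\lambda_2\big[DF_\mu+DG_\nu+\gamma Dg-(\xi,0)\big],\tag{9}$$

$$(-\xi,\gamma)\in N_E(\bar x,V(\bar x)).\tag{10}$$

With $t^*=-(\mu,\nu,\gamma)$, condition (8) is (2) together with complementary slackness. Condition (9) is (3) with convex hulls, and with $\xi$ in place of an element of $\gamma\,\partial^*V(\bar x)$. We make the same corrections in [4, Definition 4].

**Definition 3** The point $\bar u$ is *regular* if no unit vector $(\mu,\nu,\gamma)$ and no $\xi$ satisfy (8)–(10) with $(\lambda_1,\lambda_2)=(0,1)$.

**Theorem 3** *Let $\bar u$ be a local optimal solution of $(P)$, or merely a feasible point. Suppose that $f,g,F,G$ are admissible at $\bar u$ and that $V$ is upper semicontinuous. Then there are $\lambda_1,\lambda_2\ge0$ with sum $1$, a unit vector $(\mu,\nu,\gamma)\in Y_F\times Y_G\times\mathbb R_+$ and a vector $\xi$ such that (8)–(10) hold for all $\bar z_1\in F(\bar u)\cap(-\mathbb R^p_+)$ and $\bar z_2\in G(\bar u)\cap(-\mathbb R^q_+)$. Moreover:*

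*(a) If $V$ is admissible at $\bar x$, then (10) implies $\xi\in\gamma\operatorname{co}\partial^*V(\bar x)$.*

*(b) If $\bar u$ is regular, then $\lambda_1>0$.*

*(c) One can always choose $\lambda_1=0$, $\mu=0$ and*

$$(\xi,0)\in DG_\nu+\gamma Dg.\tag{11}$$

*In particular, $\bar u$ is never regular, and (b) is vacuous.*

*Proof* Apply Proposition 2 with

$$\Omega=\{(x,y,r):(x,r)\in E\},\qquad H(x,y,r)=G(x,y)\times\{g(x,y)-r\},\qquad\bar w=(\bar x,\bar y,V(\bar x)).$$

Here $Y=Y_G\times\mathbb R_+$ and $H_{(\nu,\gamma)}=G_\nu+\gamma(g-r)$. By Lemma 1, (i) holds with

$$D(\nu,\gamma)=(DG_\nu+\gamma Dg)\times\{-\gamma\}.$$

The set $H(\bar w)=G(\bar u)\times\{0\}$ meets the nonpositive orthant. If $H(x,y,r)$ met its interior at a point of $\Omega$, then $y$ would be feasible for the lower level with $g(x,y)<r\le V(x)$, which is impossible. So (ii) holds.

We obtain a unit vector $(\nu,\gamma)$ with $G_\nu(\bar u)=0$, and a point $(\xi,\eta)\in DG_\nu+\gamma Dg$ with $(-\xi,-\eta,\gamma)\in N_\Omega(\bar w)$. The variable $y$ is free in $\Omega$, so $\eta=0$ and (10) holds. This gives (11).

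Take $\lambda_1=0$, $\lambda_2=1$ and $\mu=0$. Then (8) follows from $0=G_\nu(\bar u)\le\langle\nu,\bar z_2\rangle\le0$. Since $F_0\equiv0$, Definition 1 gives $\sigma(DF_0,\cdot)\ge0$, that is, $0\in DF_0$. Hence (9) follows from (11). This proves the existence statement and (c). Part (b) is immediate from Definition 3.

For (a), take $d\in\mathbb R^{n_1}$ and $\rho<\min_{\zeta\in DV}\langle\zeta,d\rangle$. By Lemma 1, $V(x+td)\ge V(x)+t\rho$ for $x$ near $\bar x$ and small $t>0$. Thus $(d,\rho)\in T_E(\bar x,V(\bar x))$, and (10) gives $\langle\xi,d\rangle\ge\gamma\rho$. It follows that $\langle\xi,d\rangle\ge\min_{\zeta\in\gamma DV}\langle\zeta,d\rangle$ for every $d$. By separation, $\xi\in\gamma DV$. □

We now show that each of the four changes is needed. All examples have $n_1=1$, $F\equiv[-1,1]$, $\bar u=0$, $\bar z_1=0$ and $\bar z_2=0$. Thus (2) or (8) forces the multiplier of $F$ to vanish.

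In each example, $f$ is a coercive quadratic with $\nabla f(0)\ne0$, the mapping $G$ is continuous with compact convex values, and $V$ is continuous. Convexificators are gradients unless stated otherwise. All hypotheses of [4, Theorem 6] hold.

**Example 1** (the sign, and estimate (1)) For $a\in\{0,1\}$ let

$$f=(x+a)^2+(y-1)^2,\qquad g=y,\qquad G=[ax-y,\ ax-y+1].$$

Then $S(x)=\{ax\}$ and $V(x)=ax$. Since $f(x,ax)=(1+a^2)(1+x^2)$, the origin is the global solution. Also,

$$C_G(\nu^*,u)=\nu^*(ax-y)+\max(\nu^*,0).$$

If $t^*\ge0$, then (2) forces $\nu^*=0$, so $\gamma^*=1$. The $y$-coordinate of (3) reads $0=-2\lambda_1-\lambda_2$, which is impossible whatever $\partial^*V(0)$ is. This disproves the printed theorem. For $a=0$ it does so even though $\{0\}$ is a convexificator of $V$ satisfying (1).

Now take $a=1$ and correct the sign, but keep (1). This forces $\xi=0$, and (9) becomes

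$$\lambda_1(2,-2)+\lambda_2\big[\nu(1,-1)+\gamma(0,1)\big]=0.$$

The first coordinate gives $\lambda_1=\nu=0$. The second then gives $\gamma=0$, a contradiction.

**Example 2** (no set $\partial^*V(\bar x)$ works) Let

$$f=(x-1)^2+y^2,\qquad g=-y,\qquad G=[y^3-x,\ y^3-x+1].$$

Then $S(x)=\{x^{1/3}\}$ and $V(x)=-x^{1/3}$. Since $f(y^3,y)=1+y^2(1-2y+y^4)$, the origin is a local solution.

Suppose that (9) holds with $\xi=\gamma\zeta$ for some real $\zeta$. Its $y$-coordinate gives $\lambda_2\gamma=0$. Its $x$-coordinate then gives $2\lambda_1+\lambda_2\nu=0$. Hence $\lambda_1=\nu=\gamma=0$, a contradiction. By contrast, (8)–(10) hold with $\lambda_1=0$, $\nu=1$, $\gamma=0$ and $\xi=-1$.

**Example 3** (convex hulls) Let $n_2=2$ and

$$f=x^2+(y_1-1)^2+y_2^2,\qquad g=y_1^2+|y_2|,\qquad G\equiv[-1,1].$$

Then $S(x)=\{0\}$ and $V\equiv0$, so the origin is optimal. Where $y_2=0$, take $\partial^*g=\{(0,2y_1,\pm1)\}$.

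Condition (8) forces $\nu=0$, so $\gamma=1$. If $\partial^*g(0)$ replaces $Dg$ in (9), the $y_2$-coordinate gives $\lambda_2=0$. Then $\nabla f(0)=0$, which is false.

**Example 4** (a closed graph is not enough) Let $f=x^2+(y-1)^2$ and $g=-y$. Let $G(x,y)\subset\mathbb R^2$ be the segment from $(1,-1-y)$ to $(-1,\,1-y+4|y|)$. Its midpoint is $(0,\,2|y|-y)$, and it meets $-\mathbb R^2_+$ only when $y=0$. So $S(x)=\{0\}$, $V\equiv0$, and the origin is optimal. For $\nu\in\mathbb R^2$,

$$G_\nu(u)=-\nu_2y+\min\{\nu_1-\nu_2,\ \nu_2-\nu_1+4\nu_2|y|\}.$$

On the ray $\Delta=\{(s,s):s\ge0\}$ this equals $-\nu_2y$, and we take $\partial^*G_\nu=\{(0,-\nu_2)\}$. For $\nu\notin\Delta$ we take

$$\partial^*G_\nu=\{(0,\pm R_\nu)\},\qquad R_\nu=5|\nu_2|+1/\operatorname{dist}(\nu,\Delta).$$

This is a convexificator because $G_\nu$ depends only on $y$ and is $5|\nu_2|$-Lipschitz. All these sets are bounded and independent of $u$. Their graph is closed because $R_\nu\to\infty$ as $\nu$ approaches $\Delta$.

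Nevertheless, (8) forces $\nu\in\Delta$, so $\nu_2+\gamma>0$. The $y$-coordinate of (9) then reads $0=-2\lambda_1-\lambda_2(\nu_2+\gamma)$, which is impossible.

## 4 Special cases

Inclusion (11) is the correct counterpart of (1). It involves the lower-level constraint as well as the objective, as do the classical estimates for value functions [2, Sect. 6.5]. The constraint term drops out of the $x$-component in the following case.

**Corollary 4** *In Theorem 3, suppose that $G$ does not depend on $x$ and that its convexificators are chosen in $\{0\}\times\mathbb R^{n_2}$. Let $\partial^*g(\cdot,\bar y)(\bar x)$ be the projection of $\partial^*g(\bar u)$ onto $\mathbb R^{n_1}$. Then (8) and (9) hold with*

$$\xi\in\gamma\operatorname{co}\partial^*g(\cdot,\bar y)(\bar x).$$

*Thus $\xi$ belongs to $\gamma$ times the right side of (1).*

*Proof* The projection is a convexificator of $g(\cdot,\bar y)$ by Definition 1. Take the $x$-component of (11). □

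Theorem 3(c) shows that conditions (8)–(10) cannot distinguish optimal points from feasible ones. Proposition 2 does give informative conditions under partial calmness [11], which we use in its exact penalty form.

**Corollary 5** *Let $\bar u$ be feasible for $(P)$, let $f,g,F,G$ be admissible at $\bar u$, and let $V$ be admissible at $\bar x$. Suppose that*

*(i) for some $\kappa\ge0$, the point $\bar u$ locally minimizes $h=f+\kappa(g-V)$ under the constraints $F(u)\cap(-\mathbb R^p_+)\ne\emptyset$ and $G(u)\cap(-\mathbb R^q_+)\ne\emptyset$;*

*(ii) no nonzero $(\mu,\nu)\in Y_F\times Y_G$ satisfies both (8) and $0\in DF_\mu+DG_\nu$.*

*Then there is a unit vector $(\lambda,\mu,\nu)\in\mathbb R_+\times Y_F\times Y_G$ with $\lambda>0$ such that (8) holds and*

$$0\in\lambda\big[Df+\kappa Dg-\kappa\,(DV\times\{0\})\big]+DF_\mu+DG_\nu.$$

*Proof* Apply Proposition 2 with $\Omega=\mathbb R^{n_1+n_2}$ and

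$$H(u)=\{h(u)-h(\bar u)\}\times F(u)\times G(u).$$

Its first hypothesis holds by Lemma 1, with $D(\lambda,\mu,\nu)$ equal to the right side of the asserted inclusion. Its second holds by assumption (i). We obtain that inclusion and $F_\mu(\bar u)+G_\nu(\bar u)=0$. Since

$$F_\mu(\bar u)\le\langle\mu,\bar z_1\rangle\le0,\qquad G_\nu(\bar u)\le\langle\nu,\bar z_2\rangle\le0,$$

(8) follows. Assumption (ii) excludes $\lambda=0$. □

These assumptions can be met. They hold in Example 1 with $\kappa=2$.

## 5 Conclusion

Theorem 6 of [4] fails as printed. It holds once the sign, the convex hulls and the value function term are corrected, provided that the cl-property is understood as joint upper semicontinuity. Its proof then reduces to the nearest point inequality (7). The corrected conditions hold at every feasible point at which the data satisfy the hypotheses. A positive multiplier for the objective is therefore obtained from other assumptions, such as those of Corollary 5.

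## References

1. Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. J. Optim. Theory Appl. **114**, 287–343 (2002)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
4. Dempe, S., Gadhi, N.: Necessary optimality conditions for bilevel set optimization problems. J. Glob. Optim. **39**, 529–542 (2007)
5. Dien, P.H.: Locally Lipschitzian set-valued maps and general extremal problems with inclusion constraints. Acta Math. Vietnam. **8**, 109–122 (1983)
6. Dien, P.H.: On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Appl. Math. Optim. **13**, 151–161 (1985)
7. Jeyakumar, V., Luc, D.T.: Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. **101**, 599–621 (1999)
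8. Khare, A., Nath, T.: Improved enhanced Fritz John condition and constraints qualifications using convexificators. RAIRO Oper. Res. **55**, S271–S288 (2021)
9. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly **80**, 922–925 (1973)
10. Ye, J.J.: Constraint qualifications and optimality conditions in bilevel optimization. arXiv:1910.04072 (2019)
11. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
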